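# Storage versus order in multi-point iterative methods for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterations in $\mathbb R^n$ that use one function value and $k$ Jacobians per step, the first Jacobian at the current iterate. We ask how many $n\times n$ matrices must be carried from one Jacobian evaluation to the next. The methods are assumed to have $C^1$ rules, scale invariance and uniform error constants, and $n$ is large. With any fixed number of stored matrices, the maximal order is $2k-\Theta(\sqrt k)$. With none, the loss lies between $(2-o(1))\sqrt k$ and $(2\sqrt2+o(1))\sqrt k$. The full order $2k$ requires $k/2-o(k)$ stored matrices, and exactly $\lfloor k/2\rfloor$ when $k+1$ is prime.

*MSC:* 65H10; 65Y20

*Keywords:* Nonlinear system; Order of convergence; Jarratt's method; Storage; Lower bound

## 1. Introduction

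A simple zero $\alpha$ of a smooth map $F:\mathbb R^n\to\mathbb R^n$ is usually computed by repeating a step $x\mapsto\varphi(x)$. Nedzhibov [1] introduced the family

$$\varphi(x)=x-\Big(I+\frac1{2\beta}\Big(I-\frac\lambda\beta G\Big)^{-1}G\Big)h,\tag{1}$$

where $h=F'(x)^{-1}F(x)$ and $G=I-F'(x)^{-1}F'(x-\beta h)$, and obtained the following result.

**Theorem 1** ([1]). *At a simple zero of a $C^4$ map, the methods (1) have order at least three. For $(\lambda,\beta)=(1,\frac23)$ they have order four.*

Two members of the family are the midpoint method and Jarratt's method [2]:

$$\varphi(x)=x-F'(x-\tfrac12h)^{-1}F(x),\tag{2}$$

$$\varphi(x)=x-\tfrac12\big(3F'(y)-F'(x)\big)^{-1}\big(3F'(y)+F'(x)\big)h,\qquad y=x-\tfrac23h.\tag{3}$$

Both use one value of $F$ and two Jacobians. However, (2) may overwrite the first Jacobian with the second, while (3) has to keep it. We show that this extra matrix is the price of the fourth order, and we determine how the price grows with the number $k$ of Jacobians.

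For one equation, Brent [3] attained order $2k$ from one function value and $k$ derivatives; on its optimality see [4]. Recent general bounds are Colbrook's proof of the Kung–Traub conjecture [5] and its counterpart for systems by Castro Marín [6]. They allow arbitrary rules, count only evaluations, and give the bound $2^k$ here. Lower bounds on storage are known for first-order convex optimization [7,8], where they concern bits and global query complexity. We know of no earlier bound relating storage to the order of a multi-point method.

Several tools are borrowed. Quadrature as a source of iterations appears in [3,9]. Triangular polynomial test systems are familiar from Runge–Kutta theory [10]. Bounding the transfer of real numbers by the rank of a differential is due to Abelson [11]. The use of a $q$-adic valuation on $\mathbb R$ follows Monsky [12]. For Newton polygons and Galois groups of orthogonal polynomials, see [13–15].

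## 2. The main results

A *method with $k$ Jacobians and storage $S$* computes states $\sigma_j\in\mathbb R^S$ by

$$\sigma_0=(x,0),\qquad \sigma_{j+1}=\Phi_j\big(x,F(x),\sigma_j,F'(y_j)\big),\quad 0\le j<k.\tag{4}$$

Here $y_j$ consists of the first $n$ coordinates of $\sigma_j$, and $\varphi(x)=y_k$. The current Jacobian and the work space inside a rule $\Phi_j$ are not charged. Every method is required to satisfy two conditions.

* Each $\Phi_j$ is a $C^1$ map on an open set.
* The method is *scale invariant*: if $T$ is a positive diagonal matrix, replacing $(F,x)$ by $(T\circ F\circ T^{-1},Tx)$ keeps the step defined and replaces each $y_j$ by $Ty_j$.

For an integer $p$, the method has *order $p$* if, for every smooth $F$ with a simple zero $\alpha$, the step is defined and

$$\|\varphi(x)-\alpha\|\le C\|x-\alpha\|^p\qquad\text{whenever }\|x-\alpha\|\le\delta .$$

The constants $C,\delta$ may depend on $F$ only through a bound for $\|F'(\alpha)^{-1}\|$, the radius of a ball about $\alpha$, and bounds for finitely many derivatives in that ball. The family (1) fits these definitions.

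Let $P(k,m)$ be the largest order attainable with $k$ Jacobians and storage at most $mn^2+o(n^2)$ as $n\to\infty$. We estimate it in Theorem 9, after seven lemmas. Integrals without limits are over $[0,1]$.

### 2.1. Two constructions

In this subsection $\varepsilon=\|x-\alpha\|$. The point of the first lemma is its storage count.

**Lemma 2.** *There is a method with $k$ Jacobians, order $2k$ and storage $\lfloor k/2\rfloor n^2+O(kn)$.*

**Proof.** Let $t_0=0,t_1,\dots,t_{k-1}\in[0,1)$ and $c_0,\dots,c_{k-1}$ be the nodes and weights of the Radau rule, which is exact in degree $2k-2$. Put

$$\omega_i(t)=\prod_{l<i}(t-t_l),\qquad \gamma_j(t)=x+\sum_{i=1}^j\omega_i(t)d_i,\qquad y_l=\gamma_l(t_l),\qquad J_l=F'(y_l).$$

Then $\gamma_j(t_l)=y_l$ for $l\le j$. For $1\le i\le j$, choose weights with $\sum_{l=i-1}^{j-1}c^{ij}_l\psi(t_l)=\int\omega_i'\psi$ for all $\psi$ of degree at most $j-i$. Define the vectors $d_1,\dots,d_k$ successively by

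$$F(x)+\sum_{i=1}^j\sum_{l=i-1}^{j-1}c_l^{ij}J_ld_i=0\qquad(1\le j<k),\tag{5}$$

$$F(x)+\sum_{l=0}^{k-1}c_lJ_l\gamma_k'(t_l)=0,\tag{6}$$

and set $\varphi(x)=\gamma_k(1)$.

If $d_i=O(\varepsilon^i)$ for $i\le j$, the chain rule shows that the $e$th derivatives of $F\circ\gamma_j$ and $F'\circ\gamma_j$ are $O(\varepsilon^e)$. Also

$$F(\gamma_j(1))=F(x)+\sum_{i\le j}\int\omega_i'\,F'(\gamma_j)\,d_i.\tag{7}$$

We claim that $d_j=O(\varepsilon^j)$ and $F(\gamma_j(1))=O(\varepsilon^{j+1})$ for $1\le j<k$. The induction starts from $F(\gamma_0(1))=O(\varepsilon)$. Apply the weights $c^{ij}_l$ to the integrals in (7) for the curve $\gamma_{j-1}$. Each error is $O(\varepsilon^{j-i+1}\varepsilon^i)$, so (5) gives

$$\omega_j(1)J_{j-1}d_j=-F(\gamma_{j-1}(1))+O(\varepsilon^{j+1})=O(\varepsilon^j).$$

The same weights applied to $\gamma_j$ now give $F(\gamma_j(1))=O(\varepsilon^{j+1})$, as claimed.

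In (6) the coefficient of $d_k$ is $\omega_k(1)F'(\alpha)+O(\varepsilon)$. The other terms sum to $F(\gamma_{k-1}(1))+O(\varepsilon^{2k})$, so $d_k=O(\varepsilon^k)$. The Radau rule for $(F\circ\gamma_k)'$ then gives $F(\gamma_k(1))=O(\varepsilon^{2k})$.

It remains to count storage. Equation (5) uses $J_l$ only in products $J_ld_i$ with $i\le l+1$, which can be formed while $J_l$ is current. For (6), suppose $j$ Jacobians have been processed, so that $d_1,\dots,d_j$ are known. If $j\le k/2$, keep these Jacobians. Otherwise keep one vector of completed terms and the $k-j$ matrices $\sum_{l<j}c_l\omega_i'(t_l)J_l$, $j<i\le k$. □

**Lemma 3.** $P(k,0)\ge 2k-2\sqrt{2k}-O(k^{1/4})$.

**Proof.** We construct methods of order $p$ that store only vectors and use $K(p)$ Jacobians. Newton's method gives $K(2)=1$. For $p\ge3$, let $z$ be the output of the method of order $a=\lceil\sqrt p\,\rceil<p$. With the $\lfloor p/2\rfloor$-point Gauss rule $(t_l,c_l)$, accumulate

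$$v=F(x)+\sum_lc_lF'\big(x+t_l(z-x)\big)(z-x)=F(z)+O(\varepsilon^p).$$

The map $\tilde F=F-F(z)+v$ has the same Jacobians as $F$, the known value $\tilde F(z)=v$, and a zero $\alpha+O(\varepsilon^p)$. Apply the method of order $a$ to $\tilde F$ at $z$. The result is $\alpha+O(\varepsilon^{a^2}+\varepsilon^p)$.

Thus $K(p)=\lfloor p/2\rfloor+2K(\lceil\sqrt p\,\rceil)$. This gives $K(p)=O(p)$, and substituting twice gives $K(p)\le p/2+\sqrt p+O(p^{1/4})$. □

### 2.2. A lower bound for the storage

Fix a method of order $p=2k-s>k$ in dimension $n\ge2$. Write points as $(t,w)\in\mathbb R\times\mathbb R^{n-1}$, giving $t$ the index $0$. For a polynomial $f$ with $f(0)=0$ and an index $1\le i<n$, we run the method from $x=0$ on

$$F_{f,i}(t,w)=\big(t-1,\;w-f(t)e_i\big).\tag{8}$$

We also consider the perturbed run in which $\Phi_j$ receives $F_{f,i}'(y_j)+E_j$, the later nodes changing accordingly. For $1\le l<n$, let $D(E)$ be the differential at $E=0$ of the coordinate $w_l$ of the output. Let $-A_j$ and $-B_j$ be the coefficients in $D$ of $(E_j)_{l0}$ and $(E_j)_{li}$. These quantities depend on $f,i,l$.

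Given numbers $t_0,\dots,t_{k-1}$, put $Q=\prod_j(t-t_j)$ and $Q_j=Q/(t-t_j)$. Call $j$ *simple* if $t_j$ is a simple zero of $Q$.

**Lemma 4.** *There are numbers $t_0=0,t_1,\dots,t_{k-1}$, depending only on the method, such that the following holds when $a=\deg f$ satisfies $1\le a\le k-s$.*

(a) *The run on (8) is defined, and its nodes have the form $y_j=(t_j,u_je_i)$.*

(b) *Give $t$ weight $1$ and $u$ weight $a$. For every polynomial $g(t,u)$ of weight at most $p-1$,*

$$\Lambda(g):=g(1,f(1))-g(0,0)-\sum_j\big(A_jg_t+B_jg_u\big)(t_j,u_j)=0.\tag{9}$$

(c) *If $j$ is simple, then $A_j=c_j:=\int Q_j/Q_j(t_j)$. Moreover, $D$ involves no entry $(E_j)_{l'i'}$ with $l',i'\ge1$ and $(l',i')\ne(l,i)$.*

**Proof.** (a) Conjugate (8) by $T=\operatorname{diag}(\varepsilon,\varepsilon^a,\dots,\varepsilon^a)$. As $\varepsilon\to0$, the coefficients and the inverse Jacobian at the zero stay bounded, and the zero is $O(\varepsilon)$. Hence the run is defined, and the same is true for $f=0$.

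Rescaling a coordinate $w_{i'}$ with $i'\ne i$ leaves (8) unchanged, so that coordinate of $y_j$ vanishes. Rescaling $w_i$ replaces $f$ by $\theta f$ without changing the first coordinate of $y_j$. Letting $\theta\to0$ shows that this coordinate equals its value $t_j$ for $f=0$.

(b) We may assume $g(0,0)=0$. Put $G=(0,g(t,w_{i'})e_{l'})$ and $\eta=\varepsilon^{p-a-1/2}$. After conjugation by $T$, the coefficients of $\eta G$ are $O(\varepsilon^{1/2})$. Apply the order estimate to the conjugate of $F_{f,i}+\eta G$ and scale back. The error in each $w$-coordinate of the output is $O(\varepsilon^{p-a})=o(\eta)$.

The zero moves by $-\eta G(1,f(1)e_i)+o(\eta)$. The function value at $0$ does not change, so the run is a perturbed run with $E_j=\eta G'(y_j)+o(\eta)$. Therefore

$$D\big(G'(y_0),\dots,G'(y_{k-1})\big)=-G_l(1,f(1)e_i).\tag{10}$$

For $(l',i')=(l,i)$ this is (9).

(c) First take $g=\int_0^tQ_j$, of degree $k\le p-1$. For $l'=l$ we get $A_j=c_j$. For $l'\ne l$ we find that $D$ does not involve $(E_j)_{l'0}$.

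Now let $(l',i')\neq(l,i)$ and take $g=uQ_j$, of weight $a+k-1\le p-1$. The right side of (10) vanishes. If $i'\ne i$, then $g_t$ vanishes at every node. If $i'=i$, then $g_t$ vanishes at the nodes that are not simple, and its coefficients at the simple ones were just shown to be zero. Finally, $g_u$ is nonzero only at node $j$. So the coefficient of $(E_j)_{l'i'}$ is zero. □

We call the distinct numbers among the $t_j$ *positions*, and denote their number by $\kappa$. A position $t_j\ne1$, and its index $j$, are *good* if $j$ is simple and $c_j\ne0$. Let $b$ be the number of positions other than $1$ that are not good, and put

$$L=s-2b+4.$$

A polynomial $f$ of degree $a$ is *admissible* if $f(0)=0\ne f(1)$ and

$$aL<2(k-s),\qquad\text{or}\qquad s=0\text{ and }a\le k.\tag{11}$$

The next lemma shows that a method of nearly full order has to integrate along a polynomial curve that ends at the zero.

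**Lemma 5.** *We have $s\ge0$, $\kappa\ge k-s/2$ and $L\ge2$. If $s=0$, all $k$ indices are good. For every admissible $f$ and all $i,l$, there is a polynomial $U$ with $\deg U\le\deg f$ and $U(1)=f(1)$ such that*

$$u_j=U(t_j),\qquad B_j=c_jU'(t_j)\qquad\text{for all good }j.\tag{12}$$

**Proof.** For $f$ as in Lemma 4, put $R_e(z)=\Lambda\big(u^e/(z-t)\big)$. Explicitly,

$$R_0=\frac1{z-1}-\frac1z-\sum_j\frac{A_j}{(z-t_j)^2},$$

$$R_e=\frac{f(1)^e}{z-1}-\sum_j\Big(\frac{A_ju_j^e}{(z-t_j)^2}+\frac{eB_ju_j^{e-1}}{z-t_j}\Big),\qquad e\ge1.$$

By (9), $R_e=O(z^{ae-p-1})$ at infinity. Hence $\rho_e=(z-1)Q(z)^2R_e$ is a polynomial of degree at most $s+ae$. Since $R_0$ has residue $1$ at $z=1$, we have $\rho_0\ne0$, and so $s\ge0$.

Let $\mu$ be the number of $j$ with $t_j=1$. The polynomial $\rho_0$ vanishes to order at least

* $2\nu-2$ at a position that occurs $\nu$ times;
* $2$ at each of the $b$ positions that are not good, except that the order at $0$ may be $1$;
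* $2\mu-1$ at $1$.

It follows that $\kappa\ge k-s/2$, that $L\ge2\mu+2$, and that all indices are good if $s=0$. It also follows that $\deg\rho_0\ge2b-1$ and that every zero of $\rho_0$ has multiplicity at most $s-(2b-3)<L$.

Now let $f$ be admissible. Since $L\ge2$, we have $a\le k-s$, so the above applies. Put $U=R_1/R_0$. If $s=0$, then $\rho_0$ is constant, so $U$ is a polynomial of degree at most $a$. The residues at $1$ give $U(1)=f(1)$.

Suppose instead that $aL<2(k-s)$. For $1\le e<L$ put $W=R_1R_e-R_0R_{e+1}$. Its poles have order at most four. At a simple node $t_j\ne0,1$ they have order at most two, because, with $\zeta=z-t_j$ and the index $j$ omitted,

$$(Au+B\zeta)(Au^e+eBu^{e-1}\zeta)-A\big(Au^{e+1}+(e+1)Bu^e\zeta\big)=O(\zeta^2).$$

The same holds if $0$ is a simple node, since $u_0=0$. Consequently $Q^2$ divides

$$(z-1)^2Q^4W=\rho_1\rho_e-\rho_0\rho_{e+1}.$$

This polynomial has degree at most $2s+aL<2k$, so it vanishes. Thus $R_e=U^eR_0$ for $0\le e\le L$.

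In particular $\rho_0U^L=\rho_L$. No zero of $\rho_0$ has multiplicity $L$ or more, so $U$ is a polynomial. Moreover, $L\deg U\le aL+s-2b+1<(a+1)L$, which gives $\deg U\le a$.

Compare the residues of $R_e$ and $U^eR_0$ at $1$. For every polynomial $\psi$ of degree at most $L$ we obtain

$$\psi(f(1))-\psi(U(1))=\sum_{t_j=1}\big(B_j\psi'(u_j)-A_jU'(1)\psi'(U(1))\big).$$

Choose $\psi'(u)=(u-U(1))\prod_{t_j=1}(u-u_j)^2$, so that $\deg\psi=2\mu+2\le L$. The right side is zero, and the left side is positive unless $U(1)=f(1)$.

In both cases, (12) follows by comparing the principal parts of $R_1=UR_0$ at a good position. At $0$ we use $u_0=0$. □

List the positions in order of first appearance as $\tau_0=0,\tau_1,\dots,\tau_{\kappa-1}$. From now on $\omega_r=\prod_{j<r}(t-\tau_j)$. Let $z_r$ be the number of good zeros of $\omega_r$, so that $z_r\ge r-b-1$.

**Lemma 6.** *Let $1\le r_0<\dots<r_m<\kappa$, and let $f_0,\dots,f_m$ be admissible, with $f_\nu'$ divisible by $\omega_{r_\nu}$. Suppose that*

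$$\deg f_\nu<z_{r_{\nu+1}+1}\quad(\nu<m),\qquad \deg f_m<z_{r_0}+z_{r_0+1}.\tag{13}$$

*Then $S\ge(m+1)(n-1)^2-k$.*

**Proof.** Fix $i,l$, and let $U_\nu$ be the polynomial given by Lemma 5 for $f_\nu$. It is nonzero because $U_\nu(1)\ne0$. The run for $f_\nu$ agrees with the run for $f=0$ up to and including the choice of the first node at position $\tau_{r_\nu}$. All these nodes have $u_j=0$. So $U_\nu$ vanishes at the good positions among $\tau_0,\dots,\tau_{r_\nu}$. By (13), the degrees of $U_0,\dots,U_m$ increase strictly.

Let $j_*$ be the first index with $t_{j_*}=\tau_{r_0}$. The $m+1$ vectors

$$\big(c_jU_\nu'(t_j)\big)_{j<j_*,\ j\text{ good}}\tag{14}$$

are linearly independent. Otherwise a nonzero combination of the $U_\nu$ would have at least $z_{r_0}+z_{r_0+1}$ zeros, counted with multiplicity, contrary to (13).

Let $\mathcal E$ be the space of perturbations supported on the good indices $j<j_*$ and on the rows and columns $1,\dots,n-1$. By Lemmas 4(c) and 5, the functional belonging to $(f_\nu,i,l)$ is given on $\mathcal E$ by

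$$D(E)=-\sum_jc_jU_\nu'(t_j)(E_j)_{li}.$$

Different pairs $(i,l)$ involve different entries. In view of (14), we have $(m+1)(n-1)^2$ independent functionals on $\mathcal E$.

In the run for $f=0$, require the differentials of $\sigma_{j_*}$ and of the first coordinates of $y_0,\dots,y_{j_*-1}$ to vanish. This defines a subspace $\mathcal K\subset\mathcal E$ of codimension at most $S+k$.

Let $E\in\mathcal K$. The Jacobian of (8) depends only on $t$. Induction in (4) therefore shows that, for $j<j_*$, the matrix received by $\Phi_j$ has differential $E_j$ in the run for $f_\nu$, and that $d\sigma_{j+1}$ is the same as for $f=0$. Hence $d\sigma_{j_*}=0$. No later Jacobian is perturbed, so $D(E)=0$. All our functionals thus vanish on $\mathcal K$, and their number is at most $S+k$. □

### 2.3. Two arithmetic lemmas

To apply Lemma 6 we need polynomials $f$ of small degree with $\omega_r\mid f'$ and $\int f'\neq0$. We must therefore rule out that the first $r$ positions already support a quadrature rule of unusually high degree.

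For a prime $q$, extend the $q$-adic valuation to $\mathbb R$. Scale a nonzero polynomial so that the least valuation of its coefficients is zero, and denote its reduction by a bar. By Cauchy's determinant formula, the $N\times N$ Hilbert matrix $\big(1/(i+j+1)\big)_{0\le i,j<N}$ is invertible in characteristic $q\ge2N$.

**Lemma 7.** *Let $Q$ be a real polynomial of degree $k$ with $\int Qt^i=0$ for $0\le i\le k-H-2$. Let $q>2H$ be prime, and suppose that $k<Nq\le k+H$ for an integer $N\le H$. If a real polynomial $\omega$ divides $Q$, with $\omega(0)=0$ and $2\deg\omega+2\le q$, then $\int\omega t^e\ne0$ for some $0\le e\le3H-2$.*

**Proof.** Write $\bar Q=\sum\xi_jt^j$ and fix $0\le e<q$. Multiply the relation with $i=q-1-e+q\nu$ by $q$ and reduce it. This gives

$$\sum_{j=0}^{N-1}\frac{\xi_{e+qj}}{j+\nu+1}=0.$$

The relation is available for all $0\le\nu\le N-2$, and also for $\nu=N-1$ if $e>2H$. So the vectors $(\xi_{e+qj})_j$ all lie on one line, and they vanish for $e>2H$. Thus $\bar Q=V_1(t)V_2(t^q)$ with $\deg V_1\le2H$ and $\deg V_2<N$. It follows that $\bar Q$, and its divisor $\bar\omega$, have at most $3H-1$ distinct zeros in an algebraic closure.

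Let $d=\deg\bar\omega$. Let $\chi$ be the monic squarefree polynomial whose zeros are $1$ and the zeros of $\bar\omega$, so that $\deg\chi\le3H$. Integration over $[0,1]$ makes sense in characteristic $q$ up to degree $q-2$. If the conclusion fails, then $\int\bar\omega t^e=0$ for $e\le\min(d,\deg\chi-2)$.

For $\deg\chi-1\le e\le d$, the derivative of $\chi\bar\omega t^{e+1-\deg\chi}$ has integral zero. It equals $\bar\omega$ times a polynomial of degree $e$ with leading coefficient $d+e+1\ne0$. By induction, $\int\bar\omega t^e=0$ for all $e\le d$. This contradicts the invertibility of the Hilbert matrix of size $d+1$. □

**Lemma 8.** *Let $k\ge2$, and let $\tau_0=0,\tau_1,\dots,\tau_{k-1}$ be the Radau nodes, the nonzero ones in any order. Let $k+H$ be the least prime above $k$. Then $\int\omega_r\ne0$*

(a) *for $1\le r<k$, if $H=1$;*

(b) *for $2H\le r\le k-H$, if $k$ is sufficiently large.*

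**Proof.** The nonzero nodes are the zeros of the Jacobi polynomial

$$R(t)=P^{(1,0)}_{k-1}(1-2t)=\sum_{j=0}^{k-1}(-1)^j\binom{k-1}j\binom{k+j}{j+1}t^j.$$

It satisfies $R(0)=k$, $R(1)=\pm1$ and

$$t(1-t)R''+(2-3t)R'+(k^2-1)R=0.\tag{15}$$

Let $q$ be a prime with $k<q<2k$. The $j$th coefficient of $R$ has valuation $0$ for $j<q-k$ and $1$ otherwise. By the Newton polygon, $2k-q$ zeros have valuation $-1/(2k-q)$, and the others are units.

(a) For $q=k+1$ all zeros of $R$ have negative valuation. So $\bar\omega_r$ is a nonzero multiple of $t$, whose integral is nonzero. Reduction commutes with integration because $r+1<q$.

(b) By (15) and the values at $0$ and $1$, the polynomial $\bar R$ has no multiple zero. By Hensel's lemma, the unit zeros lie in the maximal unramified extension of $\mathbb Q_q$. The others form a single orbit in a tamely ramified, hence cyclic, extension of it of degree $2k-q$. So the Galois group of $R$ over $\mathbb Q$ contains a cycle of length $2k-q$ that fixes all other zeros.

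Choose one such cycle for each prime $q\in(k,3k/2)$. Let $\Gamma$ be the group they generate and $\Omega$ the union of their supports. Then $|\Omega|\ge k-H$. Each support has more than $k/2$ points, so $\Gamma$ is transitive on $\Omega$.

Suppose $\Gamma$ has blocks of size $d$, with $1<d<|\Omega|$. A support is too large to lie in one block, so it is a union of blocks. Hence $d\mid 2k-q$ for every $q$. Thus $d$ is odd, and all primes in $(k,3k/2)$ lie in one class modulo $d$. The prime number theorem gives $d=O(\log k)$, and the Siegel–Walfisz theorem then gives a contradiction for large $k$.

So $\Gamma$ is primitive on $\Omega$. By a theorem of Jones [16], a finite primitive group containing a nontrivial cycle with at least three fixed points contains the alternating group. The cycle for the third smallest prime qualifies, so $\Gamma\supseteq\operatorname{Alt}(\Omega)$.

Write $\omega_r=v\prod_{\tau\in X}(t-\tau)$, where $X\subset\Omega$ and $v$ has no zero in $\Omega$. Then $\Gamma$ fixes $v$, and $\deg v\le H\le|X|<|\Omega|$. If $\int\omega_r=0$, conjugation gives the same equation for every subset of $\Omega$ of size $|X|$. By Lagrange interpolation, the corresponding products span all polynomials of degree at most $|X|$. Hence $\int v^2=0$, which is impossible. □

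### 2.4. The maximal order

We are now in a position to prove the main theorem.

**Theorem 9.** *For scale invariant methods (4) with $C^1$ rules, and with order as defined above, $P(k,m)\le2k$ for all $k,m$. Moreover:*

(i) $2k-2\sqrt{2k}-O(k^{1/4})\le P(k,0)\le 2k-2\sqrt k+10$.

(ii) *For each fixed $m$ and all sufficiently large $k$,*

$$P(k,m)\le2k-\frac13\sqrt{\frac{k}{m+1}}.$$

*Hence $P(k,m)=2k-\Theta(\sqrt k)$ for each fixed $m$.*

(iii) *Let $M(k)$ be the least integer $m\ge0$ with $P(k,m)=2k$. Then $k/2-o(k)\le M(k)\le\lfloor k/2\rfloor$. If $k+1$ is prime, then $M(k)=\lfloor k/2\rfloor$.*

**Proof.** Lemmas 2 and 3 supply the methods, and Lemma 5 gives $P(k,m)\le2k$. For the other bounds, consider a method of order $2k-s$ with

$$S<(m+1)(n-1)^2-k,\tag{16}$$

which holds for large $n$. We may assume $s<k$.

(i) Here $m=0$. Suppose that $(4b+7)L<2(k-s)$, and put $d=2b+3$. Since $L\ge2$, we have $2d<k-s\le\kappa$. The polynomials $\omega_d,\dots,\omega_{2d}$ span a space containing $\omega_d^2$. So $\int\omega_r\ne0$ for some $r\in[d,2d]$.

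Then $f=\int_0^t\omega_r$ is admissible, and

$$\deg f=r+1<2r-2b-1\le z_r+z_{r+1}.$$

Lemma 6 now contradicts (16). Therefore

$$2(k-s)\le(4b+7)(s-2b+4)\le\tfrac12\big(s+\tfrac{15}2\big)^2.$$

This implies $(s+10)^2\ge4k$.

(ii) Put $H=\lfloor\frac13\sqrt{k/(m+1)}\rfloor$ and suppose that $s\le H$. We choose a prime by the argument of Erdős [17]. Let $q$ be the largest prime factor of $\binom{k+H}H$. Every prime power dividing this number is at most $k+H$, so

$$(k/H)^H\le\binom{k+H}H\le(k+H)^{\pi(q)}.$$

Hence $\pi(q)\ge H/3$ for large $k$, and so $q/\sqrt k\to\infty$. Some multiple $Nq$ lies in $(k,k+H]$, and $N=o(\sqrt k)$. By (9), $\int Qt^i=0$ for $i\le k-s-2$.

For large $k$, Lemma 7 therefore applies to $\omega_{r_\nu}$, where

$$r_\nu=(4m+5+4\nu)H<\kappa,\qquad 0\le\nu\le m.$$

It gives polynomials $f_\nu$ with $f_\nu(0)=0\ne f_\nu(1)$, $\omega_{r_\nu}\mid f_\nu'$ and $\deg f_\nu<r_\nu+3H$. They are admissible, because $8(m+1)H(H+4)<2(k-H)$ for large $k$.

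Also $b+1\le s/2+2\le H$, so $z_r\ge r-H$. Conditions (13) now follow from $r_\nu+3H=r_{\nu+1}-H$ and $r_m+3H=2(r_0-H)$. Lemma 6 again contradicts (16).

(iii) The case $k=1$ is Newton's method, so let $k\ge2$ and $s=0$. All indices are good, so $z_r=r$. By (9), $Q/t$ is the orthogonal polynomial of degree $k-1$ for the weight $t$. Hence the $t_j$ are the Radau nodes.

Put $d=\lfloor k/2\rfloor$. For each $r\in[d,2d-1]$ with $\int\omega_r\ne0$, take $f=\int_0^t\omega_r$. These polynomials are admissible and satisfy (13). By Lemma 6, $M(k)$ is at least their number. By Lemma 8, that number is $d$ if $k+1$ is prime. For all large $k$ it is at least $d-H$, where $k+H$ is the least prime above $k$, and $H=o(k)$. □

## 3. Examples

For $k\ge2$ and $s=0$, Lemma 6 applies with $m=0$, $r_0=1$ and $f=t^2$. So every method of order $2k$ in our class satisfies

$$S\ge(n-1)^2-k.\tag{17}$$

**Example 1.** For two Jacobians, (2), (3) and (17) give $P(2,0)=3$ and $P(2,1)=4$. Each of these two members of the family (1) is optimal for its storage. No rearrangement of Jarratt's method within our class can avoid the stored matrix.

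**Example 2.** With three Jacobians, Lemma 2 attains order six with one stored matrix, as many as Jarratt's method uses. By (17), that matrix is necessary.

A fourth Jacobian removes the need for it. Take $t_0=0$ and the right Radau rule

$$t_{1,2}=\frac{4\mp\sqrt6}{10},\quad t_3=1,\qquad c_{1,2}=\frac{16\mp\sqrt6}{36},\quad c_3=\frac19.$$

Compute $\gamma=\gamma_2$ from (5) with the nodes $t_0,t_1$, and set

$$\varphi(x)=\gamma(1)-F'(\gamma(1))^{-1}\Big(F(x)+\sum_{l=1}^3c_lF'(\gamma(t_l))\gamma'(t_l)\Big).$$

As in Lemma 2, $\gamma(1)=\alpha+O(\varepsilon^3)$, and the bracket equals $F(\gamma(1))+O(\varepsilon^6)$. The order is therefore six, and each Jacobian can be discarded before the next is evaluated.

## 4. Conclusion

The difference between the midpoint and Jarratt members of the family (1) is the first case of a general trade-off. For large systems, and for scale invariant methods (4) with $C^1$ rules and uniform error constants, the full order $2k$ requires about $k/2$ stored matrices. Giving up about $2\sqrt{2k}$ in the order removes all of them. No fixed number of matrices reduces the loss to $o(\sqrt k)$.

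We have not determined the sharp constant in Theorem 9(i), which lies between $2$ and $2\sqrt2$. The size of $2k-P(k,m)$ when $m$ grows with $k$ but stays below $M(k)$ also remains open.

## References

[1] G.H. Nedzhibov, A family of multi-point iterative methods for solving systems of nonlinear equations, J. Comput. Appl. Math. 222 (2008) 244–250.

[2] P. Jarratt, Some fourth order multipoint iterative methods for solving equations, Math. Comp. 20 (1966) 434–437.

[3] R.P. Brent, Some high-order zero-finding methods using almost orthogonal polynomials, J. Austral. Math. Soc. Ser. B 19 (1975) 1–29.

[4] R. Meersman, Optimal use of information in certain iterative processes, in: J.F. Traub (Ed.), Analytic Computational Complexity, Academic Press, New York, 1976.

[5] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660, 2026.

[6] R.A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801, 2026.

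[7] A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, in: Proc. COLT 2022, PMLR 178.

[8] M. Blanchard, J. Zhang, P. Jaillet, Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal, in: Proc. COLT 2023, PMLR 195, pp. 4696–4736.

[9] S. Weerakoon, T.G.I. Fernando, A variant of Newton's method with accelerated third-order convergence, Appl. Math. Lett. 13 (2000) 87–93.

[10] J.C. Butcher, Numerical Methods for Ordinary Differential Equations, Wiley, Chichester, 2003.

[11] H. Abelson, Lower bounds on information transfer in distributed computations, J. ACM 27 (1980) 384–392.

[12] P. Monsky, On dividing a square into triangles, Amer. Math. Monthly 77 (1970) 161–164.

[13] J.H. Wahab, New cases of irreducibility for Legendre polynomials, Duke Math. J. 19 (1952) 165–176.

[14] J. Cullinan, F. Hajir, On the Galois groups of Legendre polynomials, Indag. Math. 25 (2014) 534–552.

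[15] K.-H. Nguyen-Dang, Arithmetic of Jacobi polynomials, arXiv:2611.35364, 2026.

[16] G.A. Jones, Primitive permutation groups containing a cycle, Bull. Aust. Math. Soc. 89 (2014) 159–165.

[17] P. Erdős, A theorem of Sylvester and Schur, J. London Math. Soc. 9 (1934) 282–288.
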